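\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Counting Zeros over a Random Transportation Polytope:\\
When the Rényi Entropy Maximizer Is the Densest Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

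\begin{document}

\maketitle
\begin{abstract}
The coupling of maximum Rényi entropy of order $2$ is the Euclidean projection of the origin onto a transportation polytope. For random marginals it has zero entries with high probability. We ask whether projecting another matrix can produce fewer zeros. Equivalently, we ask whether some cost makes quadratically regularized optimal transport denser than zero cost does.
The answer has three parts.
First, if one marginal is arbitrary and the other is uniform on the simplex, the origin maximizes the expected support of every row, and every joint exponential moment of these supports with non-negative parameters. This holds exactly, in all dimensions.
Second, if both marginals are uniform, the projection of any $p\times q$ matrix has at least $(p-1)(q-1)/2$ zeros on average. Only additive matrices attain this value, and the lower tail is sub-Gaussian.
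Third, if the random marginal is a normalized sample from a density with finite mean, the origin is asymptotically extremal if and only if that density has an increasing failure rate.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Transportation polytope $\cdot$ Rényi entropy $\cdot$ Quadratic regularization $\cdot$ Sparsity $\cdot$ Random marginals $\cdot$ Failure rate

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C20 $\cdot$ 49Q22 $\cdot$ 60E15 $\cdot$ 94A17

\section{Introduction\label{sec:intro}}

Let $p,q\ge2$, let $S_p$ and $S_q$ be the probability simplices of $\R^p$ and $\R^q$, and let $\mathcal S_{\mu,\nu}$ be the set of non-negative $p\times q$ matrices with row sums $\mu\in S_p$ and column sums $\nu\in S_q$. All entries of $\mu$ are assumed positive. For a \emph{target} $M\in\R^{p\times q}$, put
\[
\pi^M:=\operatorname*{arg\,min}_{\pi\in\mathcal S_{\mu,\nu}}\ \sum_{u=1}^p\sum_{v=1}^q(\pi_{u,v}-M_{u,v})^2 .
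\]
The target $M=0$ gives the coupling $\pi^*$ of maximum Rényi entropy $-\log\sum_{u,v}\pi_{u,v}^2$. The target $M=-C/\varepsilon$ gives the minimizer of $\langle C,\pi\rangle+\frac\varepsilon2\|\pi\|_2^2$, that is, the quadratically regularized transport plan for the cost $C$~\cite{BSR}. A statement about all targets therefore covers all costs and all $\varepsilon>0$. We count positive entries by row, and zeros in total:
\[
d_u(M):=\#\{v:\pi^M_{u,v}>0\},\qquad N(M):=pq-\sum_{u=1}^p d_u(M).
\]

Bertrand~\cite{Ber} showed that $\pi^*$ is given by the additive formula $\mu_u/q+\nu_v/p-1/(pq)$ exactly when
\begin{equation}\label{cond:H}
p\min_u\mu_u+q\min_v\nu_v\ge1,
\end{equation}
and found that independent uniform marginals meet this condition with probability $\binom{p+q-2}{p-1}^{-1}$. Thus the most dispersed coupling usually has zeros. The polytope does not force them, since the target $M=(\mu_u\nu_v)$ is its own projection. That target, however, depends on both marginals, which suggests the following question.

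\begin{problem}[Densest projection]\label{pb:main}
The marginal $\nu$ is random and the target is chosen without seeing it. How small can $\E N(M)$ be, and can any target do better than $M=0$?
\end{problem}

\paragraph{Relation to the literature on projections and sparsity.}
Minimum-norm problems on $\mathcal S_{\mu,\nu}$ were studied by Bachem and Korte~\cite{BK}. For $M=0$, Calvillo and Romero~\cite{CR} proved that the zeros form a staircase and gave an algorithm, to which Bertrand~\cite{Ber} added explicit multipliers. For other targets the staircase is lost.

Sparsity is the main motivation for quadratic regularization~\cite{BSR,ES}, but the guarantees we know of are informative only for small $\varepsilon$. In the discrete case, the regularized plan solves the linear problem below an explicit threshold~\cite{GN24}. For quadratic cost and continuous marginals, the size of the support as $\varepsilon\to0$ is now known sharply~\cite{WX24,GGK,GN26}. These continuous results use the $\mathbb L_2(\mu\otimes\nu)$-norm of the density, whereas we keep the unweighted norm of~\cite{Ber,BSR}.

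The closest question treated so far is whether the support shrinks as the target moves away from the origin along a ray. González-Sanz, Nutz and Riveros Valdevenito~\cite{GNR} showed that it need not, already for $5\times5$ matrices with constant marginals. Wiesel and Xu~\cite{WX26} recovered interior inclusions for smooth marginals, quadratic cost and small $\varepsilon$. We compare every target with the origin, on average over the marginals. To our knowledge this gives the first sharp sparsity bound that assumes nothing about the cost or the regularization strength.

Two of our tools have precedents. Lemma~\ref{lem:volume} is a piecewise affine form of the expression of mixed volumes as integrals of mixed discriminants, due to Gromov~\cite{Gro} and to Alesker, Dar and Milman~\cite{ADM}. Lemma~\ref{lem:currents} quantifies a principle used by Hladký, Nachmias and Tran~\cite{HNT}: in a dense graph, the current leaving a typical vertex splits almost evenly. Both lemmas are proved below.

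\paragraph{Contributions.}
Our answer to Problem~\ref{pb:main} consists of the following results.
\begin{enumerate}
\item \textbf{Exact extremality of the origin.} For any $\mu$, any $M$ and uniform $\nu$,
\[
\E\,d_u(M)\le \E\,d_u(0)=1+(q-1)\sum_{w=1}^p\min(\mu_u,\mu_w)\qquad\text{for every row }u.
\]
The origin also maximizes $\E\prod_u z_u^{d_u(M)}$ whenever all $z_u\ge1$ (Theorem~\ref{th:exact}).
\item \textbf{Half of the entries vanish.} For independent uniform marginals, $\E N(M)\ge(p-1)(q-1)/2$, with equality only when $M_{u,v}=a_u+b_v$. The probability found in~\cite{Ber} is the largest probability of full support over all targets (Theorem~\ref{th:half}).
\item \textbf{The laws for which the origin is extremal.} If $\nu$ is a normalized i.i.d.\ sample from a density with finite mean, the origin is asymptotically extremal for all $\mu$ if and only if the failure rate of that density is increasing (Theorem~\ref{th:ifr}).
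\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:benchmark} counts the zeros of $\pi^*$. Section~\ref{sec:form} describes the dependence of $\pi^M$ on $\nu$. Section~\ref{sec:two} works out the case $q=2$, and Section~\ref{sec:exact} proves the exact comparison in all dimensions. Section~\ref{sec:laws} turns to non-uniform laws. The longer proofs are in the appendices.

\section{The Origin as a Benchmark\label{sec:benchmark}}

The objective is strictly convex and the constraints are affine. Hence, for every $\nu\in S_q$, the KKT conditions characterize $\pi^M$ as the only $\pi\in\mathcal S_{\mu,\nu}$ of the form
\begin{equation}\label{eq:kkt}
\pi_{u,v}=(M_{u,v}+\lambda_u+\omega_v)_+,\qquad \lambda\in\R^p,\ \omega\in\R^q .
\end{equation}
This section collects the elementary facts about $M=0$ against which other targets will be measured.

\subsection{Location of the Zeros}

\begin{definition}[Truncated masses]\label{def:A}
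For each row $u$ and each column $v$, let
\[
A_u:=\sum_{w=1}^p\min(\mu_u,\mu_w),\qquad B_v:=\sum_{v'=1}^q\min(\nu_v,\nu_{v'}).
\]
\end{definition}

In reliability theory these are the total-time-on-test statistics of the two marginals~\cite{BC}.

\begin{proposition}\label{prop:criterion}
We have $\pi^*_{u,v}>0$ if and only if $A_u+B_v>1$.
\end{proposition}

\begin{proof}
Write $\pi^*_{u,v}=(\lambda_u+\omega_v)_+$ and $\theta_u:=\sum_w(\lambda_w-\lambda_u)_+$. If $\pi^*_{u,v}>0$, then $(\pi^*_{w,v}-\pi^*_{u,v})_+=(\lambda_w-\lambda_u)_+$ for all $w$, so $\sum_w\min(\pi^*_{u,v},\pi^*_{w,v})=\nu_v-\theta_u$, and this is positive. If $\pi^*_{u,v}=0$, then $\omega_v\le-\lambda_u$, so $\nu_v\le\theta_u$. Hence $\pi^*_{u,v}>0$ exactly when $\nu_v>\theta_u$, and in both cases
\[
\sum_w\min(\pi^*_{u,v},\pi^*_{w,v})=(\nu_v-\theta_u)_+ .
\]
Any two rows of $\pi^*$ are comparable entrywise, so summing over $v$ gives $A_u=\sum_{v'}(\nu_{v'}-\theta_u)_+$. The non-increasing function $t\mapsto\sum_{v'}(\nu_{v'}-t)_+$ is strictly decreasing where it is positive. It equals $A_u>0$ at $\theta_u$ and $1-B_v$ at $\nu_v$. Therefore $\nu_v>\theta_u$ is equivalent to $1-B_v<A_u$.
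\end{proof}

\begin{remark}
For the lightest row and column, $A_u+B_v$ is the left side of~\eqref{cond:H}. In the example of~\cite{Ber}, with $\mu=(0.1,0.2,0.3,0.4)$ and $\nu=(0.1,0.3,0.6)$, we get $A=(0.4,0.7,0.9,1)$ and $B=(0.3,0.7,1)$. The zeros are $(1,1)$ and $(2,1)$, as computed there.
\end{remark}

\subsection{Law of the Zeros}

Let $W_{m,n}$ be the Mann--Whitney statistic~\cite{MW}: the number of pairs $(i,j)$ with $U'_i<U_j$, where $U'_1,\dots,U'_m,U_1,\dots,U_n$ are independent and uniform on $[0,1]$. Its mean is $mn/2$, and its generating function is a normalized Gaussian binomial coefficient~\cite[Section~1.7]{Sta}:
\begin{equation}\label{eq:gauss}
\E\,z^{W_{m,n}}=\binom{m+n}{m}^{-1}\prod_{i=1}^m\frac{1-z^{n+i}}{1-z^i}.
\end{equation}
Given positive numbers $z_1,\dots,z_p$, we write
\[
Z_u:=z_uz_{u+1}\cdots z_p\quad(1\le u\le p),\qquad Z_{p+1}:=1 .
\]

\begin{proposition}\label{prop:benchmark}
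Let $\nu$ be uniform on $S_q$.
\begin{enumerate}
\item[(i)] If $\mu_1\le\dots\le\mu_p$ is fixed, then
$\E\prod_u z_u^{d_u(0)-1}=\bigl(1+\sum_u(Z_u-Z_{u+1})A_u\bigr)^{q-1}$.
\item[(ii)] If $\mu$ is uniform on $S_p$ and independent of $\nu$, then $N(0)$ has the law of $W_{p-1,q-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the classical normalized spacings~\cite{Ren}. Sort $\nu$ increasingly. With $B_0=\nu_0=0$, we have $B_v-B_{v-1}=(q-v+1)(\nu_v-\nu_{v-1})$ and $B_q=1$. This defines an affine bijection from the sorted part of $S_q$ onto $\{0\le B_1\le\dots\le B_{q-1}\le1\}$. Up to order, $1-B_1,\dots,1-B_{q-1}$ are thus distributed as independent uniform variables $U_1,\dots,U_{q-1}$. By Proposition~\ref{prop:criterion}, $d_u(0)-1=\#\{j:U_j<A_u\}$. Since $A_1\le\dots\le A_p$,
\[
\prod_u z_u^{\ind\{U_j<A_u\}}=1+\sum_u(Z_u-Z_{u+1})\ind\{U_j<A_u\},
\]
which gives (i). For (ii), sort $\mu$ as well. Then $A_p=1$, and $A_1,\dots,A_{p-1}$ are the order statistics of a second uniform sample.
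\end{proof}

In particular $\Prob(N(0)=0)=\binom{p+q-2}{p-1}^{-1}$, which confirms the value stated in~\cite{Ber}.\footnote{We do not use the derivation given there, whose Beta integral is smaller than this value by a factor $p+q-1$.}

\section{General Form of the Projection\label{sec:form}}

Fix $M$ and $\mu$, and regard $\pi=\pi^M$ as a function of $\nu$. Let $\pi_u\in\R^q$ be its $u$-th row. Let $G$ be its support, viewed as a bipartite graph on the rows and columns, and write $u\sim v$ when $\pi_{u,v}>0$. The tangent space of $S_q$ is $E:=\{x\in\R^q:\sum_v x_v=0\}$. Openness, boundaries and volumes are relative to the affine hull of $S_q$.

\begin{lemma}[Cells]\label{lem:cells}
The map $\nu\mapsto\pi$ is continuous on $S_q$. There are finitely many disjoint open convex polytopes in $S_q$, called cells, whose closures cover $S_q$ and on each of which $\pi$ is affine and $G$ is constant and connected.
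\end{lemma}
\begin{proof}
See Appendix~\ref{app:cells}.
\end{proof}

On a given cell, let $P_u$ be the orthogonal projection of $\R^q$ onto
\[
\{x\in E:\ x_v=0\text{ whenever }u\not\sim v\}.
\]
Its rank is $d_u(M)-1$. Let $H:=\sum_uP_u$, and let $(\mathcal L\phi)(x):=\sum_{y\sim x}(\phi(x)-\phi(y))$ be the Laplacian of $G$. Vectors indexed by the columns are extended by zero to the rows. The role of this Laplacian in quadratic regularization is known; see~\cite{ES}.

\begin{lemma}[Two forms of the derivative]\label{lem:derivative}
On a cell, let $\dot\pi$ be the derivative of $\pi$ in a direction $\dot\nu\in E$.
\begin{enumerate}
\item[(i)] The operator $H$ is positive definite on $E$, and $\dot\pi_u=P_uH^{-1}\dot\nu$.
\item[(ii)] If $\mathcal L\phi=\dot\nu$, then $\dot\pi_{u,v}=\phi(v)-\phi(u)$ for $u\sim v$, and $\dot\pi_{u,v}=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract the representations~\eqref{eq:kkt} at two points of the cell. This shows that $\dot\pi$ vanishes off $G$ and equals $\dot\lambda_u+\dot\omega_v$ on $G$, for some vectors $\dot\lambda,\dot\omega$. Its row sums are zero, so $\dot\pi_u=P_u\dot\omega$. Its column sums give $\dot\nu=H\dot\omega$, and we may shift $\dot\omega$ by a constant so that $\dot\omega\in E$. If $\langle x,Hx\rangle=0$, then $x$ is constant on the neighbourhood of each row, hence constant by connectedness. This proves (i).

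The function equal to $-\dot\lambda$ on rows and to $\dot\omega$ on columns solves $\mathcal L\phi=\dot\nu$. Solutions are unique up to a constant, which proves (ii).
\end{proof}

\section{Two Columns as a First Step\label{sec:two}}

When $q=2$, Problem~\ref{pb:main} is a question about intervals. Put $t:=(\omega_1-\omega_2)/2$, and let $I_u$ be the open interval of length $\mu_u$ centred at $(M_{u,2}-M_{u,1})/2$. Solving~\eqref{eq:kkt} row by row gives
\[
\pi_{u,1}=|I_u\cap(-\infty,t)|,\qquad \nu_1=\sum_w|I_w\cap(-\infty,t)| .
\]
Row $u$ has two positive entries exactly when $t\in I_u$. If $\nu_1$ is uniform on $[0,1]$, it follows that
\[
\Prob\bigl(d_u(M)=2\bigr)=\sum_w|I_u\cap I_w|\le\sum_w\min(\mu_u,\mu_w)=A_u .
\]
At $M=0$ the intervals are concentric, so all overlaps are maximal at once.

\begin{remark}[No stochastic domination for fixed $\mu$]\label{rem:nodom}
Take $\mu=(\frac14,\frac14,\frac12)$ and choose $M$ so that $I_1$ and $I_2$ are the two halves of $I_3$. Then $N(M)=1$ almost surely, whereas $N(0)$ equals $0$ with probability $\frac34$ and $2$ with probability $\frac14$. For fixed $\mu$, the comparison of $N(M)$ with $N(0)$ thus holds neither pointwise nor in the usual stochastic order. We will compare exponential moments instead.
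\end{remark}

\section{Exact Comparison in the General Case\label{sec:exact}}

For larger $q$ we replace the overlaps by a Jacobian determinant. Its mean does not depend on the target (Lemma~\ref{lem:volume}), and it is large wherever the support is large (Lemma~\ref{lem:det}).

\subsection{A Volume Identity}

\begin{lemma}\label{lem:volume}
Let $\nu$ be uniform on $S_q$ and let $c_1,\dots,c_p>0$. With determinants taken on $E$,
\[
\E\,\frac{\det\bigl(\sum_uc_uP_u\bigr)}{\det H}=\Bigl(\sum_uc_u\mu_u\Bigr)^{q-1}.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\sum_uc_u\mu_u=1$. Then $Y(\nu):=\sum_uc_u\pi_u$ is a continuous map from $S_q$ to itself. On a cell $C$ it is affine, with Jacobian determinant $J_C=\det(\sum_uc_uP_u)/\det H$ by Lemma~\ref{lem:derivative}(i).

If $\nu_v=0$ then $Y(\nu)_v=0$. The homotopy $(1-t)\nu+tY(\nu)$ therefore keeps the boundary of $S_q$ in the boundary, and $Y$ has Brouwer degree $1$ at every interior point. The degree at a regular value is the number of preimages counted with the sign of the Jacobian~\cite[Chapter~1]{Dei}. The images of the cell boundaries, and of the cells with $J_C=0$, are null sets. So for almost every $y\in S_q$,
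\[
1=\sum_C\operatorname{sign}(J_C)\,\ind\{y\in Y(C)\}.
\]
Integrating over $y$ gives $\operatorname{vol}(S_q)=\sum_CJ_C\operatorname{vol}(C)$.
\end{proof}

\subsection{A Determinant Inequality for Projections}

\begin{lemma}\label{lem:det}
Let $P_1,\dots,P_p$ be orthogonal projections of a Euclidean space, of ranks $r_1,\dots,r_p$, such that $H=\sum_uP_u$ is invertible. Put
\[
K_u:=\sum_{w<u}P_w+(p-u+1)P_u .
\]
Then, for all $z_1,\dots,z_p\ge1$,
\[
\det\Bigl(H+\sum_u(Z_u-Z_{u+1})K_u\Bigr)\ \ge\ \det H\cdot\prod_uz_u^{r_u}.
\]
\end{lemma}

\begin{proof}
If $x$ lies in the range of $P_u$, then
\[
\langle x,K_ux\rangle=\sum_{w<u}\langle x,P_wx\rangle+(p-u+1)|x|^2\ \ge\ \langle x,Hx\rangle .
\]
By the min--max principle, the positive semidefinite operator $H^{-1/2}K_uH^{-1/2}$ has at least $r_u$ eigenvalues that are at least $1$. It therefore dominates an orthogonal projection $Q_u$ of rank $r_u$. Define
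\[
T_u:=I+\sum_{w\ge u}(Z_w-Z_{w+1})Q_w,\qquad 1\le u\le p+1 .
\]
The coefficients $Z_w-Z_{w+1}$ are non-negative, so it suffices to show that $\det T_1\ge\prod_uz_u^{r_u}$.

Telescoping gives $I\preceq T_{u+1}\preceq Z_{u+1}I$, hence $Z_{u+1}T_{u+1}^{-1}\succeq I$. Since $T_u=T_{u+1}+(z_u-1)Z_{u+1}Q_u$ and $Q_u^2=Q_u$,
\[
\frac{\det T_u}{\det T_{u+1}}
=\det\bigl(I+(z_u-1)Z_{u+1}\,Q_uT_{u+1}^{-1}Q_u\bigr)
\ \ge\ \det\bigl(I+(z_u-1)Q_u\bigr)=z_u^{r_u}.
\]
Multiply over $u$ and use $T_{p+1}=I$.
\end{proof}

\subsection{Extremality of the Origin}

\begin{theorem}[One uniform marginal]\label{th:exact}
Fix $\mu_1\le\dots\le\mu_p$ and let $\nu$ be uniform on $S_q$. For every target $M$ and all $z_1,\dots,z_p\ge1$,
\begin{equation}\label{eq:main}
\E\prod_{u=1}^pz_u^{d_u(M)-1}\ \le\ \Bigl(1+\sum_{u=1}^p(Z_u-Z_{u+1})A_u\Bigr)^{q-1}=\ \E\prod_{u=1}^pz_u^{d_u(0)-1}.
\end{equation}
In particular, $\E\,d_u(M)\le1+(q-1)A_u=\E\,d_u(0)$ for every row $u$.
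\end{theorem}

\begin{proof}
Expand $H+\sum_u(Z_u-Z_{u+1})K_u$ formally as $\sum_uc_uP_u$. The coefficients satisfy $c_u\ge1$ and depend only on $z_1,\dots,z_p$. Replacing each $P_w$ by $\mu_w$ turns $H$ into $1$ and, because $\mu$ is sorted, turns $K_u$ into $A_u$. Thus $\sum_uc_u\mu_u=1+\sum_u(Z_u-Z_{u+1})A_u$.

On each cell, Lemma~\ref{lem:det} applied in $E$ gives
\[
\prod_uz_u^{d_u(M)-1}\le\frac{\det(\sum_uc_uP_u)}{\det H}.
\]
Taking expectations with Lemma~\ref{lem:volume} yields the inequality in~\eqref{eq:main}. The equality is Proposition~\ref{prop:benchmark}(i). Finally, set $z_w=1$ for $w\ne u$ and compare right derivatives at $z_u=1$, where all sides equal $1$.
\end{proof}

Call $M$ \emph{additive} if $M_{u,v}=a_u+b_v$ for some vectors $a,b$. In that case $\langle M,\pi\rangle$ is constant on $\mathcal S_{\mu,\nu}$, so $\pi^M=\pi^*$.

\begin{theorem}[Two uniform marginals]\label{th:half}
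Let $\mu$ and $\nu$ be independent and uniform on $S_p$ and $S_q$. For every target $M$:
\begin{enumerate}
\item[(i)] $\E\,e^{-tN(M)}\le\E\,e^{-tW_{p-1,q-1}}$ for all $t\ge0$, and $\Prob(N(M)=0)\le\binom{p+q-2}{p-1}^{-1}$;
\item[(ii)] $\E N(M)\ge\frac12(p-1)(q-1)$, with equality if and only if $M$ is additive;
\item[(iii)] for all $x\ge0$,
\[
\Prob\Bigl(N(M)\le\frac{(p-1)(q-1)}2-x\Bigr)\le\exp\Bigl(-\frac{6x^2}{(p-1)(q-1)(p+q-1)}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:half}.
\end{proof}

\begin{remark}
For $p=q$ and fixed $\delta>0$, part (iii) shows that a proportion of zeros below $\frac12-\delta$ has probability at most $e^{-(3\delta^2+o(1))p}$. By a union bound, this probability still tends to zero if the cost and $\varepsilon$ are picked from a fixed list of $e^{o(p)}$ candidates after the marginals are seen.
\end{remark}

\section{For Which Laws Is the Origin Extremal?\label{sec:laws}}

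Let $X_1,\dots,X_q$ be independent positive variables with a common density $f$ of finite mean, and let
\[
s:=\sum_vX_v,\qquad \nu_v:=X_v/s .
\]
Rescaling does not change $\nu$, so we take the mean to be $1$. The exponential density gives the uniform law on $S_q$. Lemma~\ref{lem:volume} is specific to that case, and a different argument is needed for the others.

Let $\bar F(x):=\Prob(X_1>x)$, let $x_*:=\sup\{x:\bar F(x)>0\}\le\infty$, and let
\[
L(\theta):=\E(X_1-\theta)_+=\int_\theta^\infty\bar F(x)\diff x .
\]
The function $L$ is a decreasing $C^1$ bijection from $[0,x_*)$ onto $(0,1]$, with non-vanishing derivative.

\begin{definition}[Profile and failure rate]\label{def:psi}
The \emph{profile} of $f$ is the continuous function $\psi$ on $[0,1]$ defined by $\psi(L(\theta))=\bar F(\theta)$ and $\psi(0)=0$. The density $f$ has an \emph{increasing failure rate} (IFR) if $h:=f/\bar F$ has a non-decreasing version on $[0,x_*)$.
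\end{definition}

The profile is the distribution function of $L(X_1)$. A change of variables gives $\psi(a)=\int_0^ah(L^{-1}(y))\diff y$. Hence $f$ is IFR if and only if $\psi$ is concave, which is the total-time-on-test criterion of Barlow and Campo~\cite{BC}. All log-concave densities are IFR.

For fixed $\mu$, denote the expected proportion of positive entries by
\[
D(M):=\frac1{pq}\sum_u\E\,d_u(M).
\]

\begin{theorem}[Characterization]\label{th:ifr}
The quantity $\sup_{p,\mu,M}\bigl(D(M)-D(0)\bigr)$ tends to $0$ as $q\to\infty$ if and only if $f$ is IFR. More precisely:
\begin{enumerate}
\item[(i)] For every $f$, we have $D(0)=\frac1p\sum_u\psi(A_u)+o(1)$ as $q\to\infty$, uniformly in $p$ and $\mu$.
\item[(ii)] If $f$ is IFR, then for all $p$, $q$, $\mu$ and $M$,
\[
D(M)\le\frac1p\sum_{u=1}^p\psi(A_u)+4q^{-1/4}.
\]
\item[(iii)] If $f$ is not IFR, there are $\mu\in S_2$ and targets $M^{(q)}\in\R^{2\times q}$ such that $D(M^{(q)})-D(0)$ has a positive limit.
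\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ifr}.
\end{proof}

To prove (ii), we let one weight grow from $0$ to $X_v$ and follow the added mass. By Lemma~\ref{lem:derivative}(ii), it moves as an electrical current. If this current split evenly among the neighbours of $v$, no row would receive more of it than a row $u\sim v$ does. The time during which $\pi_{u,v}>0$ would then be charged in full to $\sum_w\min(\pi_{u,v},\pi_{w,v})$, whose sum over $v$ is at most $A_u$. The next lemma says that the splitting is nearly even on average, whatever bottlenecks the target creates in $G$.

\begin{lemma}[Currents split almost evenly]\label{lem:currents}
Let $G$ be a connected bipartite graph with $p$ rows, $q\ge2$ columns and $|G|$ edges, and let $\nu\in S_q$. For each column $v$, let $\phi^v$ solve $\mathcal L\phi^v=e_v-\nu$, where $e_v$ is the unit mass at $v$. Put $i_{u,v}:=\phi^v(v)-\phi^v(u)$ if $u\sim v$, and $i_{u,v}:=0$ otherwise. Then $i_{u,v}\ge0$, $\sum_ui_{u,v}=1-\nu_v$, and
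\[
\sum_{v=1}^q\ \sum_{u,w=1}^p\min(i_{u,v},i_{w,v})\ \ge\ |G|-4pq^{3/4}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:currents}.
\end{proof}

\paragraph{Uniform weights.}
Suppose that both marginals are obtained by normalizing independent samples that are uniform on $[0,2]$. Then $\psi(a)=\sqrt a$, and $L(X_1)$ is the square of a uniform variable on $[0,1]$. The proof of part (i), applied to $\mu$, shows that the empirical law of the numbers $1-A_u$ converges to the law of $L(X_1)$. As $p,q\to\infty$, the largest expected proportion of positive entries over all targets therefore tends to
\[
\int_0^1\sqrt{1-x^2}\diff x=0.785\ldots
\]
The corresponding value for exponential weights is $\frac12$.

\section{Conclusions}
We compared the support of the maximum Rényi entropy coupling with that of every other Euclidean projection onto a random transportation polytope.

First, one uniform marginal suffices to make the origin exactly extremal, row by row and in all dimensions (Theorem~\ref{th:exact}).

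Second, with two uniform marginals, quadratic regularization leaves at least $(p-1)(q-1)/2$ zeros on average, however strong the regularization is. Every non-additive cost strictly increases this average (Theorem~\ref{th:half}).

Third, among normalized samples from a density with finite mean, asymptotic extremality of the origin is equivalent to an increasing failure rate (Theorem~\ref{th:ifr}).

Several questions remain open. We do not know whether $N(M)$ stochastically dominates $W_{p-1,q-1}$ when both marginals are uniform; Remark~\ref{rem:nodom} rules out domination only for fixed $\mu$. Nor do we know whether $D(M)\le D(0)$ holds without an error term for every IFR density, or what happens with three or more marginals.

\appendix

\section{Proof of Lemma~\ref{lem:cells}\label{app:cells}}
\begin{proof}
For a set $\Gamma$ of entries, let $\mathcal K_\Gamma$ be the set of pairs $(\nu,\pi)$, with $\nu\in S_q$ and $\pi\in\mathcal S_{\mu,\nu}$, for which some $\lambda,\omega$ satisfy
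\[
\pi_{u,v}=M_{u,v}+\lambda_u+\omega_v\ \text{ on }\Gamma,\qquad
\pi_{u,v}=0\ge M_{u,v}+\lambda_u+\omega_v\ \text{ off }\Gamma .
\]
This set is a bounded linear image of a polyhedron, hence a polytope. By~\eqref{eq:kkt}, the graph of $\nu\mapsto\pi^M$ is the union of the $\mathcal K_\Gamma$. The graph is thus compact, and the map is continuous. A map whose graph is convex is affine, so $\pi^M$ is affine on the image $S_\Gamma\subset S_q$ of each $\mathcal K_\Gamma$.

Remove from the interior of $S_q$ finitely many hyperplanes that contain the boundaries of all the polytopes $S_\Gamma$. The remaining components are the cells, and each lies in some $S_\Gamma$. A non-negative affine function on an open set is either identically zero or everywhere positive, so $G$ is constant on each cell.

On a cell both marginals are positive, so $G$ has no isolated vertex. If $G$ were disconnected, a component with row set $I$ and column set $J$ would have $\emptyset\ne J\ne\{1,\dots,q\}$ and $\sum_{v\in J}\nu_v=\sum_{u\in I}\mu_u$. This equation in $\nu$ cannot hold on an open set.
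\end{proof}

\section{Proof of Theorem~\ref{th:half}\label{app:half}}
\begin{proof}
Conditionally on $\mu$, we may sort the rows of $\mu$ and $M$ together and apply Theorem~\ref{th:exact}. Put $m:=p-1$ and $n:=q-1$.

\medskip\noindent\textbf{Laplace transform.}
Take $z_u=e^t$ for all $u$ in~\eqref{eq:main}, average over $\mu$, and use Proposition~\ref{prop:benchmark}(ii). This gives the first claim of (i). The second follows by letting $t\to\infty$ and using~\eqref{eq:gauss}.

\medskip\noindent\textbf{Mean and equality case.}
We have $\E[d_u(M)\mid\mu]\le\E[d_u(0)\mid\mu]$ for all $u$, hence $\E N(M)\ge mn/2$. Additive targets give equality. If $M$ is not additive, there are $u\ne w$ and $v\ne v'$, in the original labelling, with
\[
\Delta:=M_{u,v'}+M_{w,v}-M_{u,v}-M_{w,v'}>0 .
\]
Fix $0<\delta<\min(\Delta/3,1/(2p))$ and consider the event
\[
\mu_u=\max_k\mu_k,\qquad \mu_u-\mu_w<\delta,\qquad \nu_{v'}>1-\delta ,
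\]
which has positive probability. On this event $\pi_{w,v}<\delta$ and $\pi_{w,v'}>\mu_w-\delta>1/p-2\delta>0$. If also $\pi_{u,v}>0$, then~\eqref{eq:kkt} would give
\[
\Delta\le\pi_{u,v'}+\pi_{w,v}-\pi_{u,v}-\pi_{w,v'}<\mu_u+\delta-(\mu_w-\delta)<3\delta ,
\]
a contradiction. So $d_u(M)<q$ on the event. On the other hand, $A_u=1$ when row $u$ is the heaviest, and then $\E[d_u(0)\mid\mu]=q$. The inequality for row $u$ is therefore strict for a set of $\mu$ of positive measure, which proves (ii).

\medskip\noindent\textbf{Tail bound.}
Let $\kappa(y):=\log(\sinh(y)/y)$. For $y>0$ we have $\kappa'(y)=\coth y-1/y\le y/3$. By~\eqref{eq:gauss}, for $t>0$,
\begin{align*}
\log\E\,e^{-t(W_{m,n}-mn/2)}
&=\sum_{i=1}^m\Bigl[\kappa\Bigl(\frac{(n+i)t}2\Bigr)-\kappa\Bigl(\frac{it}2\Bigr)\Bigr]\\
&\le\frac{t^2}{24}\sum_{i=1}^m\bigl[(n+i)^2-i^2\bigr]=\frac{t^2}{24}\,mn(m+n+1).
\end{align*}
Part (i) and Markov's inequality with $t=12x/(mn(m+n+1))$ now give (iii).
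\end{proof}

\section{Proof of Lemma~\ref{lem:currents}\label{app:currents}}
\begin{proof}
Away from $v$ we have $\mathcal L\phi^v\le0$. By the maximum principle, $\phi^v$ attains its maximum at $v$, so $i_{u,v}\ge0$. Also $\sum_ui_{u,v}=(\mathcal L\phi^v)(v)=1-\nu_v$.

Let $k_v\le p$ be the degree of column $v$. Fix $\rho>0$ and split each current into a truncated part and an excess:
\[
j_{u,v}:=\min(i_{u,v},2\rho),\qquad \ell_v:=\sum_u(i_{u,v}-2\rho)_+ .
\]
Sums over $u,w\sim v$ run over ordered pairs of neighbours of $v$. From $\min(a,b)=\frac12(a+b-|a-b|)$ we get
\[
\sum_{u,w}\min(i_{u,v},i_{w,v})\ \ge\ \sum_{u,w\sim v}\min(j_{u,v},j_{w,v})
=k_v(1-\nu_v-\ell_v)-\frac12\sum_{u,w\sim v}|j_{u,v}-j_{w,v}| .
\]
Since $\sum_vk_v=|G|$ and $\sum_vk_v\nu_v\le p$, it follows that
\begin{equation}\label{eq:split}
|G|-\sum_v\sum_{u,w}\min(i_{u,v},i_{w,v})\ \le\ p+\frac12\sum_v\sum_{u,w\sim v}|j_{u,v}-j_{w,v}|+\sum_vk_v\ell_v .
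\end{equation}

\medskip\noindent\textbf{Truncated currents.}
Put $\eta^v(x):=\min(\phi^v(v)-\phi^v(x),2\rho)$, so that $\eta^v(v)=0$ and $\eta^v(u)=j_{u,v}$ for $u\sim v$. As $\eta^v$ is a non-increasing $1$-Lipschitz function of $\phi^v$,
\begin{align*}
\sum_{\{x,y\}\in G}\bigl(\eta^v(x)-\eta^v(y)\bigr)^2
&\le-\sum_{\{x,y\}\in G}\bigl(\eta^v(x)-\eta^v(y)\bigr)\bigl(\phi^v(x)-\phi^v(y)\bigr)\\
&=-\langle\eta^v,\mathcal L\phi^v\rangle=\langle\eta^v,\nu\rangle\le2\rho .
\end{align*}
Let $n_{u,w}$ be the number of common neighbours of rows $u$ and $w$. For real numbers $a_1,\dots,a_k,b$ one has $\sum_{i,j}(a_i-a_j)^2\le2k\sum_i(a_i-b)^2$. Applying this around each column $v'$ gives
\[
\sum_{u,w}n_{u,w}\bigl(\eta^v(u)-\eta^v(w)\bigr)^2
\le\sum_{v'}2k_{v'}\sum_{u\sim v'}\bigl(\eta^v(u)-\eta^v(v')\bigr)^2\le4p\rho .
\]
Moreover $\sum_v\sum_{u,w\sim v}1/n_{u,w}\le p^2$, because the pair $(u,w)$ occurs $n_{u,w}$ times. By the Cauchy--Schwarz inequality,
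\begin{equation}\label{eq:trunc}
\frac12\sum_v\sum_{u,w\sim v}|j_{u,v}-j_{w,v}|\le\frac12\sqrt{4pq\rho}\,\sqrt{p^2}=p\sqrt{pq\rho}.
\end{equation}

\medskip\noindent\textbf{Excess near one column.}
Call a column $v$ \emph{close} to a column $v_0$ if $v=v_0$ or if they have at least $2/\rho$ common neighbours. We claim that
\begin{equation}\label{eq:cluster}
\sum_{v\text{ close to }v_0}\ell_v\le1 .
\end{equation}
Let $v$ be close to $v_0$ and put $\chi:=\phi^{v_0}-\phi^v$, so that $\mathcal L\chi=e_{v_0}-e_v$. By the maximum principle, the oscillation of $\chi$ is $R:=\chi(v_0)-\chi(v)$. Also $R=\langle\chi,\mathcal L\chi\rangle=\sum_{\{x,y\}\in G}(\chi(x)-\chi(y))^2$. If $v\neq v_0$, each common neighbour contributes at least $R^2/2$ to this sum, so $R\ge R^2/\rho$. In all cases $R\le\rho$.

Let $V:=\{x:\phi^{v_0}(x)\ge\phi^{v_0}(v_0)-\rho\}$. The column $v$ belongs to $V$, because
\[
\phi^{v_0}(v_0)-\phi^{v_0}(v)=R+\phi^v(v_0)-\phi^v(v)\le\rho .
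\]
If $i_{u,v}>2\rho$, then
\[
\phi^{v_0}(v)-\phi^{v_0}(u)=i_{u,v}+\chi(v)-\chi(u)\ge i_{u,v}-\rho>\rho ,
\]
and so $u\notin V$, since $\phi^{v_0}(v)\le\phi^{v_0}(v_0)$. Thus every edge contributing to the left side of~\eqref{eq:cluster} leaves $V$, and the drop of $\phi^{v_0}$ along it exceeds its contribution. The drops along all edges leaving $V$ are positive, and their sum is $\sum_{x\in V}(\mathcal L\phi^{v_0})(x)\le1$. This proves~\eqref{eq:cluster}.

\medskip\noindent\textbf{Total excess.}
Choose a column of largest degree as a centre, delete all columns close to it, and repeat with the remaining columns. Degrees and closeness always refer to $G$. By~\eqref{eq:cluster}, $\sum_vk_v\ell_v\le\Sigma$, where $\Sigma$ is the sum of the degrees of the centres. Two distinct centres have fewer than $2/\rho$ common neighbours. If $b_u$ is the number of centres adjacent to row $u$, then
\[
\frac{\Sigma^2}p=\frac1p\Bigl(\sum_ub_u\Bigr)^2\le\sum_ub_u^2\le\Sigma+\frac{2q^2}\rho .
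\]
Hence $\Sigma\le p+q\sqrt{2p/\rho}$. Together with~\eqref{eq:trunc}, this bounds the right side of~\eqref{eq:split} by
\[
2p+p\sqrt{pq\rho}+q\sqrt{2p/\rho}.
\]
For $\rho=\sqrt{2q}/p$ the bound equals $2p+2^{5/4}pq^{3/4}$, which is at most $4pq^{3/4}$ when $q\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{th:ifr}\label{app:ifr}}
\begin{proof}
The equivalence follows from the three numbered claims, which we prove in order.

\medskip\noindent\textbf{The origin.}
Put $L_q(\theta):=s^{-1}\sum_v(X_v-\theta)_+$, so that $1-B_v=L_q(X_v)$. By Proposition~\ref{prop:criterion}, $d_u(0)/q=\psi_q(A_u)$, where
\[
\psi_q(a):=\frac1q\,\#\{v:L_q(X_v)<a\}.
\]
By the strong law of large numbers, almost surely $L_q\to L$ at every non-negative rational point. These functions are non-negative and monotone, and $L$ is continuous and vanishes at infinity, so the convergence is uniform on $[0,\infty)$. The variables $L(X_v)$ are independent, with uniformly continuous distribution function $\psi$. The Glivenko--Cantelli theorem then gives $\sup_{a\in[0,1]}|\psi_q(a)-\psi(a)|\to0$ almost surely, and hence in mean. This supremum does not involve $p$ or $\mu$, which proves (i).

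\medskip\noindent\textbf{Upper bound under IFR.}
Regard $\Pi(X):=s\,\pi^M(X/s)$ as a function of the weights $X\in[0,\infty)^q\setminus\{0\}$. It has row sums $s\mu_u$ and column sums $X_v$. By Lemma~\ref{lem:cells}, it is continuous, and linear on the cone over each cell. Since $\partial\nu/\partial X_v=(e_v-\nu)/s$, Lemma~\ref{lem:derivative}(ii) gives, on each such cone,
\[
g_{u,v}:=\frac{\partial\Pi_{u,v}}{\partial X_v}=\pi_{u,v}+i_{u,v}.
\]
Thus $g_{u,v}\ge i_{u,v}\ge0$ and $\sum_ug_{u,v}=1$. Define
\[
m_{u,v}(X):=\sum_w\min(g_{u,v},g_{w,v})\in[0,1],
\]
and set $m_{u,v}:=0$ on the null set outside the cones. By Lemma~\ref{lem:currents},
\begin{equation}\label{eq:reduction}
pq\,D(M)\le\sum_{u,v}\E\,m_{u,v}(X)+4pq^{3/4}.
\end{equation}

Let $X^{v,x}$ denote $X$ with its $v$-th coordinate replaced by $x$. The map $x\mapsto\Pi_{w,v}(X^{v,x})$ is continuous, piecewise affine, and zero at $x=0$. By Fubini's theorem, almost surely its derivative is $g_{w,v}(X^{v,x})$ for almost every $x$. Therefore
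\[
\sum_v\int_0^{X_v}m_{u,v}(X^{v,x})\diff x
\le\sum_v\sum_w\min\bigl(\Pi_{u,v}(X),\Pi_{w,v}(X)\bigr)
\le\sum_w\min(s\mu_u,s\mu_w)=sA_u .
\]
Put $\bar m_{u,v}(x):=\E\,m_{u,v}(X^{v,x})\in[0,1]$. Since $X_v$ is independent of $X^{v,x}$ and $\E s=q$, we obtain
\begin{equation}\label{eq:budget}
\sum_v\int_0^\infty\bar m_{u,v}\,\bar F\le qA_u,
\qquad\text{while}\qquad
\E\,m_{u,v}(X)=\int_0^\infty\bar m_{u,v}\,f .
\end{equation}

Fix $u$, and let $\theta:=L^{-1}(A_u)$ and $\beta:=h(\theta)\in[0,\infty)$, where $h$ is a non-negative, non-decreasing version of the failure rate. Almost everywhere, $f-\beta\bar F$ is non-positive on $[0,\theta)$ and non-negative on $(\theta,\infty)$. Hence
\[
\int_0^\infty\bar m_{u,v}\,(f-\beta\bar F)\le\int_\theta^\infty(f-\beta\bar F)=\psi(A_u)-\beta A_u .
\]
Summing over $v$ and using~\eqref{eq:budget} gives $\sum_v\E\,m_{u,v}(X)\le q\,\psi(A_u)$. With~\eqref{eq:reduction}, this proves (ii).

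\medskip\noindent\textbf{A better target without IFR.}
If $f$ is not IFR, the continuous function $\psi$ is not concave. So there are $a_1,a_2\in(0,1)$ whose midpoint $a$ satisfies $\psi(a_1)+\psi(a_2)>2\psi(a)$. Let $\theta_v:=L^{-1}(a_1)$ for odd $v$ and $\theta_v:=L^{-1}(a_2)$ for even $v$. Both values lie in $(0,x_*)$. Take
\[
\mu=\Bigl(\frac a2,\,1-\frac a2\Bigr),\qquad M^{(q)}_{1,v}=-\frac{\theta_v}q,\qquad M^{(q)}_{2,v}=0 .
\]
Then $A_1=a$ and $A_2=1$, so $D(0)\to\frac12(1+\psi(a))$ by (i).

Let $\tau_q$ be the unique real solution of
\[
\frac1q\sum_v(q\nu_v-\theta_v-\tau)_+=a .
\]
Almost surely $s/q\to1$. For each fixed $\tau$ near $0$, the left side therefore tends almost surely to $\frac12\bigl(L(\theta_1+\tau)+L(\theta_2+\tau)\bigr)$. This limit is strictly decreasing near $0$ and equals $a$ at $0$, so $\tau_q\to0$ almost surely. For large $q$, all the numbers $t_v:=(\theta_v+\tau_q)/q$ are thus positive. The matrix
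\[
\pi_{1,v}:=\tfrac12(\nu_v-t_v)_+,\qquad \pi_{2,v}:=\nu_v-\pi_{1,v}>0
\]
then lies in $\mathcal S_{\mu,\nu}$. It satisfies~\eqref{eq:kkt} with $\lambda_1=-\tau_q/q$, $\lambda_2=0$ and $\omega_v=\pi_{2,v}$, so it is the projection of $M^{(q)}$.

Its second row is full, and $\pi_{1,v}>0$ exactly when $X_v>(s/q)(\theta_v+\tau_q)$. By the Glivenko--Cantelli theorem, applied to odd and even columns separately, the proportion of such $v$ tends almost surely to $\frac12(\bar F(\theta_1)+\bar F(\theta_2))=\frac12(\psi(a_1)+\psi(a_2))$. By bounded convergence,
\[
D(M^{(q)})-D(0)\ \longrightarrow\ \tfrac14\bigl(\psi(a_1)+\psi(a_2)-2\psi(a)\bigr)>0 ,
\]
which proves (iii).
\end{proof}

\end{document}
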